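# The Exact Gaussian Privacy Budget of the Riemannian Gaussian Mechanism on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2023) showed that the Riemannian Gaussian mechanism satisfies $\mu$-Gaussian differential privacy (GDP) for some $\mu$. On spaces of constant curvature they estimated $\mu$ by a Monte Carlo search over the privacy profile. We determine how far this calibration can be improved on spheres. The test that reports the nearer of two footprints gives a lower bound on $\mu$, expressed through one-dimensional integrals. We prove that this lower bound is the exact privacy budget on the unit sphere $S^d$, for every dimension $d$, rate $\sigma$ and sensitivity $\Delta$. It is also exact on hyperbolic space of curvature $-1$ when $d\ge4$ and $\Delta\le2$. Constant curvature alone is not enough: on hyperbolic space, for every $d\ge2$ and $\sigma$, the lower bound is strict once $\Delta$ is sufficiently large. Lastly, on every rank-one symmetric space of dimension at least two, we find the best calibration of the mechanism that is linear in $\Delta$.

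## 1 Introduction

Directions, shapes and other geometric summaries take values in curved spaces, and they are often computed from sensitive records. A natural way to release such a summary is to sample from a distribution on the same space, concentrated near the true value.

To use such a mechanism, one must know how much privacy a given amount of noise provides. For Gaussian noise in Euclidean space the answer is $\mu=\Delta/\sigma$ (Dong et al., 2022), because the privacy loss is a linear function of the output. On a curved space the privacy loss is nonlinear, and the budget is defined by infinitely many inequalities.

**Related Work** Reimherr et al. (2021) introduced a Laplace mechanism on Riemannian manifolds. Jiang et al. (2023) introduced the Riemannian Gaussian mechanism for GDP. They compute its budget by a grid search over $\varepsilon$ on $S^1$, and by a grid search combined with Markov chain Monte Carlo (MCMC) in higher dimensions. They name the missing error bound and the missing analytic relation between $\mu$ and $\sigma$ as limitations. The closest later work is Jiang, Chang and Hu (2026). They state that $\sigma=\Delta/\mu$ suffices on homogeneous manifolds of positive curvature, and they still use MCMC to evaluate the exact budget. Chang et al. (2026) bound the Rényi privacy of a different mechanism, based on heat diffusion.

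For general mechanisms, Liu et al. (2022) and Gomez et al. (2025) give numerical procedures for the smallest valid $\mu$. Liu et al. also show that, in converting pure differential privacy to GDP, the binding constraint is the one at $\varepsilon=0$. We prove the same for the Riemannian Gaussian mechanism on spheres.

**Motivations** A numerical estimate of $\mu$ may fall below the true value, and is then not a privacy guarantee. The bound $\Delta/\sigma$ has the opposite defect: on spheres it exceeds the true budget by a factor that tends to infinity with $\sigma\sqrt d$ (Section 4.2). A lower bound on $\mu$ with a matching guarantee removes both problems.

**Main Contributions** We prove that a single hemisphere determines the budget on every sphere (Theorem 3.1). This replaces the MCMC search by a formula that no further analysis can improve. The main step is a log-concavity property of the privacy loss (Theorem 3.2). We then extend the formula to $\mathbb H^d$ for $d\ge4$ and $\Delta\le2$ (Theorem 4.1), and show that it fails on $\mathbb H^d$, $d\ge2$, for large $\Delta$ (Theorem 4.2). Finally, we obtain the sharp linear calibration on rank-one symmetric spaces of dimension at least two (Theorem 4.3).

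## 2 Notation and Background

### 2.1 Riemannian Geometry

Let $\mathcal M$ be a $d$-dimensional manifold with distance $\operatorname{dist}$ and volume measure $\nu$. Except in Section 4.2, $\mathcal M$ is the unit sphere $S^d$, $d\ge1$, or the hyperbolic space $\mathbb H^d$, $d\ge2$, of curvature $-1$. We write $\operatorname{sn}=\sin$ on $S^d$ and $\operatorname{sn}=\sinh$ on $\mathbb H^d$. Pairs of points at equal distance are congruent, and any two points are exchanged by an isometry.

The Riemannian Gaussian distribution $P_\eta$, with footprint $\eta$ and rate $\sigma>0$, has density
$$p_\eta(y)=Z^{-1}e^{-\beta\operatorname{dist}(y,\eta)^2},\qquad \beta=\frac1{2\sigma^2},$$
where $Z$ does not depend on $\eta$. A sample can be written as $\exp_\eta(r\Theta)$. The radius $r$ has density proportional to $e^{-\beta r^2}\operatorname{sn}^{d-1}r$, and $\Theta$ is an independent uniform unit vector. Put
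$$B_d(x)=\Pr(|\Theta_1|<x).$$
Thus $B_1(x)=\mathbf 1_{x>1}$, $B_2(x)=\frac2\pi\arcsin\min\{x,1\}$ and $B_3(x)=\min\{x,1\}$. For all $d\ge2$, $B_d(x)$ is the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution function at $x^2$.

### 2.2 Differential Privacy

The privacy profile of a pair of distributions is $\delta(\varepsilon)=\sup_A[P_1(A)-e^\varepsilon P_2(A)]$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Definition 2.1** (Dong et al., 2022; Jiang et al., 2023). A mechanism is $\mu$-GDP if, for all adjacent datasets $\mathcal D\simeq\mathcal D'$, the profile of its two output distributions satisfies
$$\delta(\varepsilon)\le\delta_\mu(\varepsilon):=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big)\quad\text{for all }\varepsilon\ge0.\tag{1}$$

Here $\delta_\mu$ is the profile of $N(\mu,1)$ and $N(0,1)$. A pair satisfying (1) in both orders is a post-processing of this Gaussian pair (Dong et al., 2022), so its Kullback–Leibler divergence is at most $\mu^2/2$.

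We use two further classical results.

- **Prékopa (1973).** Every marginal of a log-concave function is log-concave.
- **Ibragimov (1956).** The convolution of a log-concave density and a unimodal density on $\mathbb R$ is unimodal.

## 3 The Exact Privacy Budget on Spheres

Let $f$ be a summary with global sensitivity $\Delta>0$, so that $\operatorname{dist}(f(\mathcal D),f(\mathcal D'))\le\Delta$ for adjacent datasets. On $S^d$ we take $\Delta\le\pi$. The mechanism releases an exact sample from $P_{f(\mathcal D)}$.

**Definition 3.1.** The **optimal budget** $\mu^*(\sigma,\Delta)$ is the smallest $\mu$ for which (1) holds for all pairs $P_{\eta_1},P_{\eta_2}$ with $\operatorname{dist}(\eta_1,\eta_2)\le\Delta$.

Fix $\eta_1,\eta_2$ at distance $\Delta$. Write $a=\Delta/2$, $P_i=P_{\eta_i}$, $p_i=p_{\eta_i}$ and $r_i=\operatorname{dist}(\cdot,\eta_i)$. Let $\mathrm{TV}=\delta(0)$ be the total variation distance between $P_1$ and $P_2$. The constraint at $\varepsilon=0$ gives the lower bound.

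**Proposition 3.1.** *We have*
$$\mu^*\ge\mu_0:=2\Phi^{-1}\Big(\frac{1+\mathrm{TV}}2\Big).$$
*On $S^d$,*
$$\mathrm{TV}=\frac{\int_0^{\pi/2}\big(e^{-\beta r^2}-e^{-\beta(\pi-r)^2}\big)B_d(\tan a\cot r)\sin^{d-1}r\,dr}{\int_0^\pi e^{-\beta r^2}\sin^{d-1}r\,dr},\tag{2}$$
*with $\tan(\pi/2)=\infty$. On $\mathbb H^d$, $\mathrm{TV}=\mathbb E\,B_d(\tanh a\coth r)$. In both cases $\mu_0$ is continuous, nondecreasing in $\Delta$, and strictly decreasing in $\sigma$.*

*Proof.* See Appendix A.1. ∎

Our main theorem states that on spheres all the other constraints in (1) are redundant.

**Theorem 3.1** (Exact Budget on $S^d$). *For every $d\ge1$, $\sigma>0$ and $0<\Delta\le\pi$,*
$$\mu^*(\sigma,\Delta)=\mu_0(\sigma,\Delta).$$
*Moreover, the profile of $(P_1,P_2)$ satisfies $\delta(\varepsilon)<\delta_{\mu_0}(\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* See Appendix A.4. ∎

If $\Delta$ is the supremum of $\operatorname{dist}(f(\mathcal D),f(\mathcal D'))$ over adjacent datasets, the mechanism is therefore $\mu$-GDP if and only if $\mu\ge\mu_0$. On the circle the formula becomes
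$$\mu^*=2\Phi^{-1}\left(\frac{\Phi(a/\sigma)+\Phi((\pi-a)/\sigma)-1}{2\Phi(\pi/\sigma)-1}\right).$$

On any sphere, $\mu_0$ decreases from $\infty$ to $0$ as $\sigma$ increases. The least noise for a prescribed budget can thus be found by bisection, as Balle and Wang (2018) do for the Euclidean mechanism.

The strict inequality also shows that a search over a finite grid of positive $\varepsilon$ returns a value below $\mu^*$, even if the profile is evaluated exactly. The grids in Algorithms 1 and 2 of Jiang et al. (2023) omit $\varepsilon=0$.

The proof compares the privacy loss with that of a Gaussian pair. Put
$$w=\frac{r_2^2-r_1^2}4,\qquad\text{so that}\qquad\log\frac{p_1}{p_2}=4\beta w.$$
Let $m$ be the density of $w$ under the finite measure $\sqrt{p_1p_2}\,d\nu$. A function is *quasi-concave* if its superlevel sets are intervals.

**Proposition 3.2.** *If $m(w)\exp(8\beta^2w^2/\mu_0^2)$ is quasi-concave on $w>0$, then $\delta\le\delta_{\mu_0}$. If $m$ also has bounded support, the inequality is strict for $\varepsilon>0$. The quasi-concavity holds whenever $m$ is log-concave as a function of $w^2$.*

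*Proof.* See Appendix A.2. ∎

In Euclidean space, $\log m$ is affine in $w^2$. On spheres of dimension at least two it is concave, although the squared distance is not geodesically convex there.

**Theorem 3.2.** *On $S^d$ with $d\ge2$, the density $m$ is log-concave as a function of $w^2$, for every $\sigma>0$ and $0<\Delta\le\pi$.*

*Proof.* See Appendix A.3. ∎

For $d\ge3$ we factor the volume element by Euler's product for the sine, and find coordinates in which Prékopa's theorem applies. On $S^2$ infinitely many factors have negative exponents, and we control them by comparing their roots with those of the other factors. The circle has a separate short proof.

## 4 Beyond Spheres

### 4.1 GDP on $\mathbb H^d$

The numerical method of Jiang et al. (2023) also covers hyperbolic space. There the formula holds for moderate sensitivities, at least when $d\ge4$.

**Theorem 4.1.** *On $\mathbb H^d$ with $d\ge4$, we have $\mu^*=\mu_0$ for every $\sigma>0$ and $0<\Delta\le2$.*

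*Proof.* See Appendix A.5. ∎

Some restriction on $\Delta$ is necessary.

**Theorem 4.2.** *On $\mathbb H^d$ with $d\ge2$, for every fixed $\sigma>0$,*
$$\liminf_{\Delta\to\infty}(\mu^*-\mu_0)\ge\frac1{2\sigma}\,\mathbb E\log\big(1+(1-\Theta_1^2)\sinh^2r\big)>0.$$

*Proof.* See Appendix A.6. ∎

### 4.2 Linear Calibration on Rank-One Symmetric Spaces

The rank-one symmetric spaces are the spheres and the real, complex, quaternionic and octonionic projective and hyperbolic spaces. Pairs at equal distance are congruent in each of them (Helgason, 1984), so $\mu^*$ and $\mu_0$ are defined as before. Let
$$\bar\chi_d=\frac{\sqrt2\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}$$
be the mean length of a standard Gaussian vector in $\mathbb R^d$. Let $\bar r$ be the mean distance of a sample of $P_\eta$ from $\eta$.

**Theorem 4.3.** *On a rank-one symmetric space of dimension $d\ge2$, for all $\sigma$ and $\Delta$,*
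$$\mu^*(\sigma,\Delta)\le\frac\Delta\sigma\cdot\frac{\bar r}{\sigma\bar\chi_d}.$$
*For fixed $\sigma$, both $\mu^*$ and $\mu_0$ are asymptotic to the right-hand side as $\Delta\to0$. The factor $\bar r/(\sigma\bar\chi_d)$ is less than one on the compact spaces and greater than one on the noncompact ones.*

*Proof.* See Appendix A.7. ∎

The sharp linear correction to the Euclidean budget is thus the ratio of the mean error to its Euclidean value. On $S^d$ we have $\bar r\le\pi$, so $\Delta/\sigma$ overstates $\mu^*$ by a factor of at least $\sigma\bar\chi_d/\pi$.

## 5 Conclusions and Future Directions

We have shown that the hemisphere test determines the GDP budget of the Riemannian Gaussian mechanism on every sphere. On hyperbolic space the corresponding statement is true for $d\ge4$ and $\Delta\le2$, and false for large $\Delta$.

We have not determined where it first fails. On $\mathbb H^2$, $\mathbb H^3$ and the remaining rank-one spaces, we prove only that it is asymptotically exact as $\Delta\to0$. Our results concern exact sampling from this particular mechanism. They do not address approximate samplers or optimality among all mechanisms.

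## A Appendix

### A.1 Proposition 3.1

The set where $p_1>p_2$ is $H=\{r_1<r_2\}$. By symmetry, $P_2(H)=1-P_1(H)$, so $\mathrm{TV}=2P_1(H)-1$. Since $\delta_\mu(0)=2\Phi(\mu/2)-1$, we obtain $\mu^*\ge\mu_0$ and
$$P_1(H)=\Phi(\mu_0/2),\qquad P_2(H)=\Phi(-\mu_0/2).\tag{3}$$

Take polar coordinates at $\eta_1$, with the first axis pointing to $\eta_2$. By the law of cosines, $H=\{\Theta_1<\tan a\cot r\}$ on $S^d$, and $H=\{\Theta_1<\tanh a\coth r\}$ on $\mathbb H^d$. Conditioning on $r$ gives both formulas, after pairing $r$ with $\pi-r$ on the sphere. The formulas show continuity and monotonicity in $\Delta$.

Finally, $\Pr(H\mid r)$ is nonincreasing and nonconstant in $r$, and the law of $r$ has a strictly increasing likelihood ratio in $\sigma$. Hence $\mu_0$ is strictly decreasing in $\sigma$. ∎

### A.2 Proposition 3.2

We use a form of the cut criterion of Karlin and Novikoff (1963).

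**Lemma A.1.** *Let $f_1,f_2\ge0$ on $(t_0,\infty)$ have equal finite masses and equal finite first moments. Suppose $\{f_1\ge f_2\}$ is an interval. Then either $f_1=f_2$ almost everywhere, or*
$$D(t):=\int(x-t)_+(f_1-f_2)(x)\,dx<0\quad\text{for all }t>t_0.$$

*Proof.* Let the interval have endpoints $t_1\le t_2$. If $t_2=\infty$, then $(x-t_1)(f_1-f_2)$ is nonnegative with integral zero, so $f_1=f_2$ almost everywhere.

Otherwise $D<0$ on $[t_2,\infty)$, directly from its definition. We have $D(t_0)=D'(t_0)=0$ and $D''=f_1-f_2$, so $D<0$ on $(t_0,t_1]$. Since $D$ is convex on $[t_1,t_2]$, it is also negative on $(t_1,t_2]$. ∎

Let $f_1$ be the density of $p_1/p_2$ under $P_2$, restricted to $(1,\infty)$. Let $f_2$ be its counterpart for the Gaussian pair with parameter $\mu_0$. By (3), both have mass $\Phi(-\mu_0/2)$ and first moment $\Phi(\mu_0/2)$.

Under $P_2$, the variable $w$ has density $e^{-2\beta w}m(w)$. The corresponding Gaussian privacy loss has law $N(-\mu_0^2/2,\mu_0^2)$. Therefore
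$$(f_1/f_2)(e^{4\beta w})\propto m(w)\exp(8\beta^2w^2/\mu_0^2).$$
Lemma A.1 applies, with $D(e^\varepsilon)=\delta(\varepsilon)-\delta_{\mu_0}(\varepsilon)$. Bounded support excludes $f_1=f_2$. If $m$ is log-concave in $w^2$, so is the displayed ratio, which is then quasi-concave on $w>0$. ∎

### A.3 Theorem 3.2

Put $u=(r_1+r_2)/2$ and $v=(r_2-r_1)/2$, so that $w=uv$. Since $m$ is even, we consider $w>0$.

If $\Delta=\pi$, then $u=\pi/2$ and $m\propto e^{-\beta v^2}\cos^{d-1}v$ for $v<\pi/2$. This is log-concave in $v^2$ by Euler's product for the cosine. From now on we assume $\Delta<\pi$ on the sphere, and set $b=\pi-a>a$.

#### A.3.1 A product formula for $m$

This part applies to both $S^d$ and $\mathbb H^d$, $d\ge2$. Put $k=(d-3)/2$.

Let $\varphi$ be the angle at $\eta_1$ between the output and $\eta_2$. The volume element is proportional to $\operatorname{sn}^{d-1}r_1\sin^{d-2}\varphi\,dr_1d\varphi$. At fixed $r_1$, the law of cosines gives $\operatorname{sn}r_2\,dr_2=\operatorname{sn}r_1\operatorname{sn}\Delta\sin\varphi\,d\varphi$. It also gives
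$$(\operatorname{sn}r_1\operatorname{sn}\Delta\sin\varphi)^2=4(\operatorname{sn}^2u-\operatorname{sn}^2a)(\operatorname{sn}^2a-\operatorname{sn}^2v).$$
The volume element is therefore proportional to
$$\frac{\operatorname{sn}r_1}{r_1}\frac{\operatorname{sn}r_2}{r_2}\big[(\operatorname{sn}^2u-\operatorname{sn}^2a)(\operatorname{sn}^2a-\operatorname{sn}^2v)\big]^k\,d(r_1^2)\,d(r_2^2).$$

Introduce
$$s=\frac{w^2}{a^2},\qquad t=\frac{(u^2-a^2)(a^2-v^2)}{a^2},\qquad h=u^2+v^2=a^2+s+t.$$
Then $\sqrt{p_1p_2}\propto e^{-\beta h}$ and $r_{1,2}^2=h\mp2w=(\sqrt s\mp a)^2+t$. For a constant $c$, define
$$\ell_c=(c-u^2)(c-v^2)=c^2-ch+a^2s,$$
which is affine in $(s,t)$.

Up to null sets, the range of $(u,v)$ is $0<v<a<u$, with $u<b$ in addition on the sphere. Since $u^2$ and $v^2$ are the roots of $c\mapsto\ell_c$, this range corresponds to $s,t>0$, with $\ell_{b^2}>0$ in addition on the sphere.

Throughout, $N=n\pi$ for an integer $n\ge1$. Define
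$$\begin{aligned}
S^d:&\quad c_j=(a+j\pi)^2,&Q_n&=(N^2-r_1^2)(N^2-r_2^2)=(N^2-h)^2-4a^2s,\\
\mathbb H^d:&\quad c_j=(a+ij\pi)^2,&Q_n&=(N^2+r_1^2)(N^2+r_2^2)=(N^2+h)^2-4a^2s.
\end{aligned}$$
Euler's product gives $\operatorname{sn}^2a-\operatorname{sn}^2u=\operatorname{sn}^2a\prod_{j\in\mathbb Z}(1-u^2/c_j)$. Applying it also to $\operatorname{sn}r_i/r_i$, we obtain
$$m\propto\int e^{-\beta h}\,t^k\prod_{n\ge1}\frac{Q_n}{N^4}\,\Big(\prod_{j\ne0}\frac{\ell_{c_j}}{c_j^2}\Big)^k\,dt.\tag{4}$$
The products converge locally uniformly for complex $(s,t)$. Their logarithms may therefore be differentiated term by term where no factor vanishes.

#### A.3.2 Proof for $d\ge3$

Substitute $t=\rho^2$, so that $t^kdt=2\rho^{d-2}d\rho$. As functions of $(s,\rho)$, $h$ is convex and each $\ell_{c_j}$ is concave. The domain is therefore convex, and $\ell_{c_j}>0$ on it for $j\ne0$. Since $k\ge0$, every factor in (4) other than the $Q_n$ is log-concave.

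Write $Q=Q_n=y^2-4a^2s$, where $y=N^2-h\ge\pi^2-a^2-b^2=2ab$. Along a straight line in the $(s,\rho)$ plane,
$$\dot Q=(2y+4a^2)\dot y+8a^2\rho\dot\rho,\qquad\ddot Q=2\dot y^2-4y\dot\rho^2.$$
Solving the first identity for $\dot y$ and using $(A+B)^2\le2A^2+2B^2$ gives
$$\ddot Q\le\frac{\dot Q^2}{(y+2a^2)^2}+\Big(\frac{64a^4\rho^2}{(y+2a^2)^2}-4y\Big)\dot\rho^2.$$
The bracket is nonpositive, because $\rho\le b$ and $y(y+2a^2)^2\ge8a^2y^2\ge32a^4b^2$. Since $0<Q\le y^2$, we get $Q\ddot Q\le\dot Q^2$. So $Q_n$ is log-concave too, and Prékopa's theorem shows that $m$ is log-concave in $s$. ∎

#### A.3.3 An estimate for the arcsine weight

The next lemma takes the place of the variance bound for the logarithm of a log-concave density (see Fradelizi et al., 2016). That bound does not apply here, because the arcsine weight is log-convex.

**Lemma A.2.** *Let $\Lambda:[0,1]\to[0,\infty)$ be continuous and convex, with $\Lambda(0)=0$. Under the probability density proportional to $e^{-\Lambda(\tau)}/\sqrt{\tau(1-\tau)}$,*
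$$\mathbb E(\Lambda^2-\Lambda)_+\le0.73.$$

*Proof.* Let $K(y)=(y^2-y-0.73)e^{-y}$. Its positive zero is $y_0=\frac12+\sqrt{0.98}$, and $1/y_0<0.68$. If $\Lambda\le y_0$ everywhere, there is nothing to prove. Otherwise let $\Lambda(\tau_0)=y_0$ and $\theta=\tau_0/y_0$. By convexity, $\Lambda(\tau)\le\tau/\theta$ for $\tau\le\tau_0$, and $\Lambda(\tau)\ge\tau/\theta$ for $\tau\ge\tau_0$.

We must show that
$$\int_0^1\big(0.73-(\Lambda^2-\Lambda)_+\big)\frac{e^{-\Lambda}\,d\tau}{\sqrt{\tau(1-\tau)}}\ge0.$$
The integrand is nonnegative on $[0,\tau_0]$, and $[0,\theta]$ alone contributes at least
$$0.73\sqrt\theta\int_0^1e^{-y}y^{-1/2}dy>1.09\sqrt\theta,$$
since the last integral equals $\sqrt\pi\operatorname{erf}(1)=1.4936\ldots$

For the negative part we use three elementary bounds on $y\ge y_0$.

- $K(y)\le0.264$. The maximum is $0.2630\ldots$, at the larger root of $y^2-3y+0.27$.
- $yK(y)\le0.85$. The maximum is $0.8489\ldots$, at the root $y\approx3.59$ of $y^3-4y^2+1.27y+0.73$.
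- $yK(y)\le0.53$ for $y\ge1/0.18$. The function decreases there, from a value below $0.528$.

Let $W$ take the values $0.53,\,0.85,\,0.66,\,0.53$ on the intervals $(0,0.18]$, $(0.18,0.4]$, $(0.4,0.5]$, $(0.5,0.68]$, respectively. The three bounds give $K(y)\le\xi W(\xi)$ whenever $y\ge1/\xi\ge y_0$. Substituting $\xi=\theta/\tau$, we find that the negative part is at most $\sqrt\theta\,I(\theta)$, where
$$\begin{aligned}
I(\theta)=\int_\theta^{0.68}\frac{W(\xi)\,d\xi}{\sqrt{\xi-\theta}}
={}&1.06\sqrt{0.68-\theta}+0.26\sqrt{(0.5-\theta)_+}\\
&+0.38\sqrt{(0.4-\theta)_+}-0.64\sqrt{(0.18-\theta)_+}.
\end{aligned}$$

For $\theta\ge0.18$ we have $I(\theta)\le I(0.18)<1.075$. For $\theta=0.18-\zeta$ with $0<\zeta<0.18$, concavity of the square root gives
$$I(\theta)\le I(0.18)+1.39\zeta-0.64\sqrt\zeta\le I(0.18).$$
Since $1.075<1.09$, the lemma follows. ∎

#### A.3.4 Proof for $d=2$

Here $k=-\frac12$. Put $z=1-s/b^2$ and $t=z(b^2-x)$. The domain becomes $0<z<1$, $a^2<x<b^2$, and $h=a^2+b^2-zx$. We show that $m$ is log-concave in $z$.

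**Step 1: factorization in $z$.** We have $\ell_{b^2}=b^2z(x-a^2)$. For $c>b^2$,
$$\ell_c=(c-a^2)(c-b^2)(1+zg),\qquad g(x)=\frac{cx-a^2b^2}{(c-a^2)(c-b^2)}.$$
Denote this increasing affine function by $g_n$ when $c=(N+a)^2$, $n\ge1$, and by $\tilde g_n$ when $c=(N-a)^2$, $n\ge2$.

Let $\kappa=2ab$ and $y_n=N^2-a^2-b^2$, so that $y_n-\kappa=N^2-\pi^2$. Then $Q_n=(y_n+zx)^2-\kappa^2(1-z)$. This polynomial vanishes at $z=-1/\lambda$, $\lambda>0$, exactly when
$$x=y_n\lambda\pm\kappa\sqrt{\lambda^2+\lambda}.$$
The function $\sqrt{\lambda^2+\lambda}$ is concave, with slope at least one. The plus sign therefore defines an increasing convex function $\lambda_n(x)$. For $n\ge2$, the minus sign defines an increasing concave function $\tilde\lambda_n(x)>\lambda_n(x)$, with
$$\tilde\lambda_n'(x)\ge\frac1{N^2-\pi^2}.\tag{5}$$
Thus $Q_n=(y_n^2-\kappa^2)(1+z\lambda_n)(1+z\tilde\lambda_n)$ for $n\ge2$, while
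$$Q_1=\kappa z(2x+\kappa)(1+z\lambda_1),\qquad\lambda_1=\frac{(x/\kappa)^2}{2x/\kappa+1}.$$

Call $(\lambda_n,g_n)$, $n\ge1$, and $(\tilde\lambda_n,\tilde g_n)$, $n\ge2$, the *pairs*. Their entries are $O(n^{-2})$, uniformly in $x$. Formula (4) becomes
$$m\propto z\int_{a^2}^{b^2}\frac{e^{\psi(z,x)}\,dx}{\sqrt{(b^2-x)(x-a^2)}},$$
$$\psi=\beta zx+\log(2x+\kappa)+\sum_{\text{pairs}}\Big[\log(1+z\lambda)-\tfrac12\log(1+zg)\Big].$$
Taking expectations under the normalized integrand, we have
$$z^2\frac{d^2\log m}{dz^2}=-1+\mathbb E[z^2\psi_{zz}]+\operatorname{Var}(z\psi_z).\tag{6}$$

**Step 2: comparison of the roots.** At the two endpoints,
$$Q_n\big|_{x=b^2}=\prod_\pm\big((N\pm a)^2-b^2+b^2z\big),\qquad Q_n\big|_{x=a^2}=\prod_\pm\big((N\pm b)^2-a^2+a^2z\big).$$
Also $g(b^2)=b^2/(c-b^2)$ and $g(a^2)=a^2/(c-a^2)$. So the two entries of each pair have a common value $G=b^2/(c-b^2)$ at $x=b^2$. Since $a<b$, the inequalities
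$$\lambda_n\le g_n\quad(n\ge1),\qquad g_n\le\tilde g_n\le\tilde\lambda_n\quad(n\ge2)\tag{7}$$
hold at both endpoints. They hold throughout $[a^2,b^2]$, because $\lambda_n$ is convex, $\tilde\lambda_n$ is concave, and $g_n,\tilde g_n$ are affine.

Now consider a pair $(\tilde\lambda_n,\tilde g_n)$. Here $c=(N-a)^2\ge4b^2$, so $G\le\frac13$. Furthermore,
$$\frac1{(1+G)\tilde g_n'}=(c-a^2)\Big(1-\frac{b^2}c\Big)^2\ge c-a^2-2b^2=N^2-2Na-2(\pi-a)^2\ge\frac{N^2-\pi^2}2.$$
For the last inequality, its left side is concave in $a$, and it holds at $a=0$ and $a=\pi/2$ because $N\ge2\pi$. Combining this with (5) and integrating from $x$ to $b^2$ gives
$$G-\tilde\lambda_n\ge\tfrac12(1+G)(G-\tilde g_n).\tag{8}$$

**Step 3: the expectation in (6).** Let $\omega(y)=y/(1+y)$. Then
$$z^2\psi_{zz}=\sum_{\text{pairs}}\big[\tfrac12\omega(zg)^2-\omega(z\lambda)^2\big].$$
By (7), the two pairs with a given index $n\ge2$ have a nonpositive total.

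For $n=1$ we have $g_1\le x/(c-b^2)=x/(4a\pi)\le x/(2\kappa)$. Hence $\lambda_1\ge qg_1$, where $q=4g_1/(1+4g_1)$. Concavity of $\omega$ gives $\omega(z\lambda_1)\ge q\,\omega(zg_1)$. Also $\omega(zg_1)\le\omega(g_1)=q/(4-3q)$. Therefore
$$z^2\psi_{zz}\le\frac{q^2(\frac12-q^2)_+}{(4-3q)^2}\le\frac{1/16}{(4-3/\sqrt2)^2}<0.02.\tag{9}$$

**Step 4: a pointwise bound on $z\psi_z$.** Define
$$T(x)=z\psi_z(z,b^2)-z\psi_z(z,x),\qquad\Lambda(x)=\psi(z,b^2)-\psi(z,x).$$
We claim that $0\le T\le\Lambda$. For a function $F$ and a pair $(\lambda,g)$, put
$$D_F=F(zG)-F(z\lambda)-\tfrac12\big[F(zG)-F(zg)\big].$$
With $\omega_1(y)=\log(1+y)-\omega(y)$, we have
$$T=\beta z(b^2-x)+\sum_{\text{pairs}}D_\omega,\qquad\Lambda-T=\log\frac{2b^2+\kappa}{2x+\kappa}+\sum_{\text{pairs}}D_{\omega_1}.$$
It suffices to show that every $D_\omega$ and $D_{\omega_1}$ is nonnegative. Both $\omega$ and $\omega_1$ are increasing, so for $(\lambda_n,g_n)$ this follows from $\lambda_n\le g_n\le G$.

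For $(\tilde\lambda_n,\tilde g_n)$, we use (8) and $1+z\tilde\lambda_n\le1+G$ to get
$$\omega(zG)-\omega(z\tilde\lambda_n)=\frac{z(G-\tilde\lambda_n)}{(1+zG)(1+z\tilde\lambda_n)}\ge\frac{z(G-\tilde g_n)}{2(1+zG)}\ge\tfrac12\big[\omega(zG)-\omega(z\tilde g_n)\big].$$
Inequality (8) also gives $\tilde\lambda_n\le(G+\tilde g_n)/2$. Since $\omega_1$ is increasing and convex on $[0,1]$, and $G\le\frac13$, this yields $D_{\omega_1}\ge0$. The claim follows.

**Step 5: convexity of $\Lambda$.** At fixed $z$, each of $N^2-r_1^2$, $N^2-r_2^2$ and $\ell_c/c=c-h+w^2/c$ is affine in $x$ with slope $z$. Hence
$$\frac{\Lambda''}{z^2}=\sum_{n\ge1}\Bigg[\sum_{i=1}^2\frac1{(N^2-r_i^2)^2}-\frac12\sum_{c\in\{(N+a)^2,\,(N+\pi-a)^2\}}\frac1{(\ell_c/c)^2}\Bigg].$$
For both values of $c$ we have $\ell_c/c\ge N^2-h\ge N^2-r_2^2>0$. Every bracket is therefore nonnegative.

**Step 6: conclusion.** Apply Lemma A.2 with $\tau=(b^2-x)/(b^2-a^2)$. By Steps 4 and 5,
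$$\operatorname{Var}(z\psi_z)=\operatorname{Var}T\le\mathbb E\big(T-\tfrac12\big)^2\le\tfrac14+\mathbb E(\Lambda^2-\Lambda)_+\le0.98.$$
Together with (9), this makes (6) nonpositive. ∎

### A.4 Theorem 3.1

For $d\ge2$, Theorem 3.2 verifies the hypothesis of Proposition 3.2. The first argument of Appendix A.3 also covers $d=1$, $\Delta=\pi$.

Let $d=1$ and $\Delta<\pi$. The numerator of (2) is at most $(1-e^{-\beta\pi^2})\int_0^ae^{-\beta r^2}dr$. Its denominator is at least $(1-e^{-\beta\pi^2})\int_0^\infty e^{-\beta r^2}dr$. Hence $\mathrm{TV}\le2\Phi(a/\sigma)-1$, that is, $\mu_0\le\Delta/\sigma$. Equivalently, $8\beta^2/\mu_0^2\ge\beta/a^2$.

Place $\eta_1,\eta_2$ at the angles $a,-a$. At an angle $x\in(0,b)$ we have $w=ax$ and $h=a^2+x^2$. At an angle $\pi-x$ with $x\in(0,a)$ we have $w=bx$ and $h=b^2+x^2$. So
$$m(w)\propto\Big(\frac1ae^{-\beta(a^2+w^2/a^2)}+\frac1be^{-\beta(b^2+w^2/b^2)}\Big)\mathbf 1_{w<ab}.$$
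After multiplication by $\exp(8\beta^2w^2/\mu_0^2)$, this is nondecreasing on $(0,ab)$ and zero afterwards. It is therefore quasi-concave.

In every case $m$ has bounded support. Proposition 3.2 gives $\delta\le\delta_{\mu_0}$, strictly for $\varepsilon>0$. A pair at distance $\Delta'<\Delta$ satisfies (1) with $\mu_0(\sigma,\Delta')\le\mu_0(\sigma,\Delta)$. Thus $\mu^*\le\mu_0$, and Proposition 3.1 gives equality. ∎

### A.5 Theorem 4.1

Here $a\le1$ and $k\ge\frac12$. We show that the integrand in (4) is log-concave on the quadrant $s,t>0$. Dots denote derivatives along a straight line in that quadrant, so $\dot s=\dot h-\dot t$.

**The factors $Q_n$.** Write $Q=Q_n=y^2-4a^2s$, with $y=N^2+h\ge\pi^2+a^2$. Then
$$\dot Q=(2y-4a^2)\dot h+4a^2\dot t,\qquad\ddot Q=2\dot h^2,\qquad2y-4a^2\ge1.6y.$$
Using $(A+B)^2\le\frac54A^2+5B^2$, we get
$$Q\ddot Q\le2y^2\dot h^2\le\tfrac45(\dot Q-4a^2\dot t)^2\le\dot Q^2+64\dot t^2.$$
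Since $r_i^2\ge t$, we have $Q\ge(N^2+t)^2\ge4N^2t$. The second derivative of $\log Q_n$ is therefore at most $4\dot t^2/(N^4t^2)$.

**The factors $\ell_c$.** The indices $j=\pm n$ together contribute $|\ell_c|^2$, where $c=(a+iN)^2$. We have
$$\frac{\dot\ell_c}{\ell_c}=\alpha\dot h+\gamma,\qquad\alpha=\frac{a^2-c}{(u^2-c)(v^2-c)},\qquad\gamma=-\frac{a^2\dot t}{(u^2-c)(v^2-c)}.$$
Because $\operatorname{Re}c<0$, we have $|u^2-c|\ge u^2\ge t$ and $|v^2-c|\ge|c|\ge N^2$. Thus $|\gamma|\le|\dot t|/(N^2t)$.

For $x\ge0$, the angle $-\arg(x-c)$ is positive and decreasing. Its value at $x=0$ is $2\arctan(a/N)\le2/\pi$. Since $v^2<a^2<u^2$, it follows that $\vartheta=\arg\alpha$ lies in $[0,2/\pi]$. In particular, $\cos2\vartheta>\frac14$.

Write $\dot\ell_c/\ell_c=e^{i\vartheta}(A+iB)$ with $A,B$ real. Then $|B|\le|\gamma|$, and
$$\operatorname{Re}\big[(\dot\ell_c/\ell_c)^2\big]=(A^2-B^2)\cos2\vartheta-2AB\sin2\vartheta\ge-\frac{B^2}{\cos2\vartheta}.$$
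As $\ell_c$ is affine, the second derivative of $\log|\ell_c|^2$ equals $-2\operatorname{Re}[(\dot\ell_c/\ell_c)^2]$. This is at most $8\dot t^2/(N^4t^2)$.

**Summation.** Since $\sum_nN^{-4}=1/90$, the second derivative of the logarithm of the integrand is at most
$$\Big(-k+\frac{8k+4}{90}\Big)\frac{\dot t^2}{t^2}\le0.$$
By Prékopa's theorem, $m$ is log-concave in $w^2$. The same holds for every pair at a smaller distance, so Propositions 3.1 and 3.2 finish the proof. ∎

### A.6 Theorem 4.2

**Upper bound on $\mu_0$.** Fix $\rho>0$. The set $H$ contains half of the ball of radius $\rho$ about the midpoint of $\eta_1$ and $\eta_2$. On this ball $r_2\le a+\rho$. By (3),
$$e^{-\mu_0^2/8}\ge\Phi(-\mu_0/2)=P_2(H)\ge C_\rho\,e^{-(a+\rho)^2/(2\sigma^2)},$$
where $C_\rho>0$ does not depend on $\Delta$. Letting $\Delta\to\infty$ and then $\rho\to0$ gives $\limsup(\mu_0-\Delta/\sigma)\le0$.

**Lower bound on $\mu^*$.** In polar coordinates at $\eta_1$, the law of cosines shows that
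$$r_2-\Delta\longrightarrow L:=\log(\cosh r-\Theta_1\sinh r)\qquad(\Delta\to\infty).$$
Also $|r_2-\Delta|\le r$. The Kullback–Leibler bound of Section 2.2 and dominated convergence give
$$\sigma^2(\mu^*)^2\ge2\sigma^2\,\mathrm{KL}(P_1\|P_2)=\mathbb E_{P_1}[r_2^2-r_1^2]=\Delta^2+2\Delta\,\mathbb EL+o(\Delta).$$
Hence $\liminf(\mu^*-\Delta/\sigma)\ge\mathbb EL/\sigma$. Averaging over the sign of $\Theta_1$ gives
$$\mathbb EL=\tfrac12\mathbb E\log\big(1+(1-\Theta_1^2)\sinh^2r\big),$$
which is positive for $d\ge2$. ∎

### A.7 Theorem 4.3

The statement is unchanged when distances, $\sigma$ and $\Delta$ are rescaled together. In the standard normalization, the volume density in normal coordinates is (Helgason, 1984)
$$\Big(\frac{\sin r}r\Big)^{d-1}\cos^qr\;\mathbf 1_{r<R}\qquad\text{or}\qquad\Big(\frac{\sinh r}r\Big)^{d-1}\cosh^qr,$$
with $q\in\{0,1,3,7\}$. Here $R=\pi$ and $q=0$ for spheres, and $R=\pi/2$ for projective spaces. By Euler's products, both densities are log-concave in $r^2$.

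Put $\tau=\bar r/\bar\chi_d$. The first density decreases in $r$ and the second increases. Comparison with the Euclidean radial law gives $\tau<\sigma$ in the compact case and $\tau>\sigma$ in the noncompact case.

Let $Y\sim P_\eta$ and $X=\log_\eta Y$. Then $X$ has density $F(|X|^2)$, where $F$ is log-concave on $[0,\infty)$. Extend $F$ by zero to the negative axis, and set $c=1/(2\tau^2)$. At the point $\sqrt s$, the ratio of the density of $X_1$ to that of $N(0,\tau^2)$ is proportional to
$$\int_0^\infty\big[e^{c(s+t)}F(s+t)\big]\,\big[t^{(d-3)/2}e^{-ct}\big]\,dt.$$
The function $s\mapsto e^{cs}F(s)$ is log-concave. It is bounded and integrable, because either $F$ has compact support or $c<\beta$. The second bracket is integrable and unimodal. By Ibragimov's theorem, the ratio is a continuous unimodal function of $s$.

Let $\xi\sim N(0,1)$. We have $\mathbb E|X_1|=\bar r\,\mathbb E|\Theta_1|=\mathbb E|\tau\xi|$. Lemma A.1 therefore applies to the densities of $|X_1|$ and $|\tau\xi|$. By symmetry,
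$$\mathbb E(X_1-x)_+\le\mathbb E(\tau\xi-x)_+\quad\text{for all }x\in\mathbb R.$$
For a set $A$ with $p=P_\eta(A)\in(0,1)$, the choice $x=-\tau\Phi^{-1}(p)$ gives
$$\mathbb E[X_1\mathbf 1_A(Y)]\le xp+\mathbb E(X_1-x)_+\le\tau\,\phi(\Phi^{-1}(p)).$$

The derivative of $\eta\mapsto P_\eta(A)$ along the first coordinate direction is $\mathbb E[X_1\mathbf 1_A(Y)]/\sigma^2$. This follows by dominated convergence, since $Z$ is constant and the cut locus has measure zero. The direction is arbitrary, so $\eta\mapsto\Phi^{-1}(P_\eta(A))$ is $(\tau/\sigma^2)$-Lipschitz. Bakry and Ledoux (1996) use an estimate of this form for diffusion semigroups.

With $\mu=\Delta\tau/\sigma^2$, we obtain $P_1(A)\le\Phi(\Phi^{-1}(P_2(A))+\mu)$ for all footprints within distance $\Delta$. This also holds for sets of probability zero or one, because all the $P_\eta$ have the same null sets. It implies (1), so $\mu^*\le\Delta\tau/\sigma^2$.

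For sharpness, fix $A=\{X_1>0\}$ and move $\eta$ a distance $\Delta$ along the first coordinate direction. The derivative formula gives $\mathrm{TV}\ge\Delta\tau\phi(0)/\sigma^2+o(\Delta)$. Hence $\mu^*\ge\mu_0\ge\Delta\tau/\sigma^2+o(\Delta)$. ∎
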